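\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Refine}{\mathrm{Refine}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal Convergence Rates with Inexact Proximity Operators:\\ Errors Accumulate as $\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function plus a non-smooth convex function when each proximal problem, at a step size of our choice, is solved only to within $\ve$ in objective value. Known guarantees at the accelerated rate multiply this error by a power of the number $N$ of proximal calls. We show that the best possible factor is $\log_2\log_2N+O(1)$. A multilevel proximal-gradient method attains it, and no deterministic or randomized method does better. More generally, we determine the minimax error up to universal constants. It follows that non-increasing errors $\ve_k$ allow the $O(1/k^2)$ rate if and only if $\ve_k=O(1/(k^2\log\log k))$. It also follows that the complexity of reaching accuracy $\eta$ has exponent $1,\frac23,\frac47,\frac8{15},\dots$ according to the integer part of $\eta/\ve$.
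\end{abstract}

\section{Introduction}

Many problems in machine learning and signal processing have the composite form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=g(x)+h(x),
\end{equation}
with $g$ and $h$ convex and $g'$ Lipschitz-continuous with constant $L$. Started within distance $R$ of a solution, accelerated proximal-gradient methods~\cite{beck,nesterov} reach an error of $O(LR^2/N^2)$ after $N$ evaluations of the proximity operator of $h$. For regularizers such as the total variation or overlapping group norms, this operator is computed by an inner solver. Given a point $y$ and a step size $\lambda>0$, the solver returns some $x$ with
\begin{equation}\label{eq:oracle}
h(x)+\frac1{2\lambda}\norm{x-y}^2\leqslant\ve+\min_{u\in\R^d}\Big\{h(u)+\frac1{2\lambda}\norm{u-y}^2\Big\}.
\end{equation}

Schmidt, Le Roux and Bach~\cite{schmidt} analyzed the standard accelerated method, which has $\lambda=1/L$, under this criterion. For a constant $\ve$ their bound is $O(LR^2/N^2+N^2\ve)$, and the accelerated rate survives when the errors decrease as $1/k^{4+\delta}$. They observed that acceleration makes the method more sensitive to errors. This raises a question about all methods: how accurately must proximal problems be solved for acceleration to be possible?

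In this work we answer that question. We show that the smallest worst-case error achievable with $N$ calls to~\eqref{eq:oracle} is, up to universal constants,
\begin{equation}\label{eq:rate}
\inf_{J\in\{1,2,\dots\}}\Big\{J\ve+\frac{LR^2}{N^{p_J}}\Big\},\qquad p_J:=2-2^{1-J}.
\end{equation}
The coefficient of $\ve$ is sharp as well. Each additional $\ve$ that we accept in the final error halves the distance between the exponent of $N$ and $2$, and full acceleration costs $(\log_2\log_2N+O(1))\,\ve$. Thus errors must accumulate, but so slowly that the proximal problems need to be solved only slightly more accurately than the original problem.

After reviewing earlier work and fixing the model, in Section~\ref{sec:rates} we introduce the method and bound its error (Propositions~\ref{prop:general} and~\ref{prop:schedule}), and then give the matching lower bound (Proposition~\ref{prop:lower}). We deduce the optimal rates for constant errors (Proposition~\ref{prop:minimax}), decreasing errors (Proposition~\ref{prop:decreasing}) and strongly convex objectives (Proposition~\ref{prop:strong}).

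\section{Related Work}

Many analyses of inexact acceleration strengthen the criterion~\eqref{eq:oracle}. Villa et al.~\cite{villa} require $(y-x)/\lambda$ to be an $\ve$-subgradient of $h$ at $x$. The accumulated error is then $O(N\ve)$, and errors of order $1/k^{3+\delta}$ suffice. Under a variational inequality criterion for the subproblem, errors need not accumulate at all~\cite{lanzhou,stonyakin}. However, the conversion from objective values to that criterion in~\cite{stonyakin} needs a smooth subproblem on a bounded set, and it loses a square root. Aujol and Dossal~\cite{aujol} reduce the momentum to trade speed for stability. Barr\'e, Taylor and Bach~\cite{barre} survey the criteria in use and compute tight bounds for given methods. To our knowledge, under~\eqref{eq:oracle} alone all previous guarantees at the accelerated rate have polynomial accumulation, and it was not known whether any accumulation is necessary. The total work of particular inner solvers is a separate question, studied in~\cite{machart,liwang}.

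Lower bounds are known for other oracles. With exact information the $1/N^2$ rate is optimal~\cite{ny,woodworth,jang}. For their inexact first-order oracle, Devolder, Glineur and Nesterov~\cite{devolder} show that accelerated methods must accumulate errors linearly. Our results show that proximal errors behave very differently. The closest lower bound to ours is that of Garber~\cite{garber}, who proves that acceleration is impossible with a \emph{weak} proximal oracle, whose answer only has to compete with the minimizers of $f$. His hard instance is a polytope whose vertices are partial sums of orthonormal vectors plus an orthogonal spike. Each level of our construction has this shape. The new ingredient is a hierarchy of such levels, with different costs and spike lengths, which makes the answers compete with every point at every step size. We handle general methods by random rotations, as in~\cite{woodworth,carmon}.

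Our method also has familiar components. Its outer loop is the accelerated scheme of~\cite{auslender,tseng}. Its inner loop is a generalized conditional-gradient iteration~\cite{bach}, which mixes the current point with a long proximal step as in~\cite{allenzhu}. Conditional-gradient methods are known not to accumulate subproblem errors~\cite{freund}, but they converge only as $1/N$. We connect the two loops by a tree that interpolates between mirror descent and dual averaging~\cite{dualavg}. Similar trees are used to compute noisy partial sums~\cite{dwork}, and doubly exponential block lengths with similar exponents appear in batched bandits~\cite{perchet}.

\section{Notation and Assumptions}

Norms are Euclidean and $\log$ is the logarithm in base $2$. We write (\textbf{H}) for the following assumptions:
\begin{itemize}
\item $g$ is convex and differentiable on $\R^d$, and $g'$ is $L$-Lipschitz;
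\item $h$ is proper, convex and lower semi-continuous;
\item $f$ has a minimizer $x^*$, and the starting point satisfies $\norm{x_0-x^*}\leqslant R$;
\item for any $y\in\R^d$ and $\lambda>0$, a \emph{proximal call} returns a point $x=P(y,\lambda)$ satisfying~\eqref{eq:oracle}.
\end{itemize}
The answers may be adversarial and may depend on earlier calls. We set $f^*=f(x^*)$. Gradients are exact except in Proposition~\ref{prop:general}, where $e_k$ is the error in the $k$-th gradient.

For $N\geqslant1$, the \emph{minimax error} is
\[
\E_N=\E_N(L,R,\ve):=\inf_{\text{methods}}\ \sup\ \mathbb{E}\,[f(\hat x)-f^*],
\]
where $\hat x$ is the output of the method. The supremum is over all dimensions, problems and oracles satisfying (\textbf{H}). The infimum is over all randomized methods that know $L$, $R$, $\ve$ and the whole function $g$, and that access $h$ through at most $N$ proximal calls. No linear span condition is imposed. Our upper bounds access $g$ only through at most $N$ gradients, so the results are the same if gradients are counted too.

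\section{Optimal Convergence Rates with Inexact Proximity Operators}
\label{sec:rates}

We first describe the method. All proofs are in the Appendix.

Let $\phi(u)=h(u)+\frac1{2\lambda}\norm{u-y}^2$. Its exact minimizer $x$ satisfies $\phi(x)+\frac1{2\lambda}\norm{u-x}^2\leqslant\phi(u)$ for all $u$, and convergence proofs chain these inequalities together. For $\theta\in(0,1)$ and an integer $T\geqslant1$, we define $\Refine(y,\lambda,\theta,T)=\frac1T\sum_{t=1}^Tw_t$, where
\begin{equation}\label{eq:refine}
w_1=P(y,\lambda),\qquad w_{t+1}=(1-\theta)w_t+\theta\,P\Big(w_t+\frac{y-w_t}{\theta},\ \frac\lambda\theta\Big).
\end{equation}
This takes $T$ proximal calls. By Lemma~\ref{lem:refine}, the result satisfies the same inequality with the curvature $1/\lambda$ reduced by a fraction $\theta$, and with an error close to $\ve$ once $T\gg1/\theta$.

A chain of $n$ such steps would need $\theta\approx1/n$, hence about $n$ calls per step. To keep the chains short, we periodically return to an earlier iterate and take one long step with all the gradients collected since then.

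A \emph{schedule} consists of block lengths $1=m_1<m_2<\cdots$, each dividing the next, with parameters $\theta_j\in(0,1)$ and integers $T_j\geqslant1$. The \emph{level} $j(k)$ of an integer $k\geqslant1$ is the largest $j$ such that $m_j$ divides $k$, and its \emph{parent} is $\pi(k)=k-m_{j(k)}$. Let $W_k=k(k+1)/2$. The \emph{multilevel method} starts from $z_0=x_0$, $G_0=0$ and $\beta_0=4L$. At iteration $k\geqslant1$, with $j=j(k)$ and $\pi=\pi(k)$, it sets
\begin{equation}\label{eq:method}
\begin{aligned}
y_k&=\tfrac{k-1}{k+1}\,x_{k-1}+\tfrac2{k+1}\,z_{k-1},\\
G_k&=G_{k-1}+k\,(g'(y_k)+e_k),\\
z_k&=\Refine\Big(z_\pi-\frac{G_k-G_\pi}{\beta_\pi},\ \frac{W_k-W_\pi}{\beta_\pi},\ \theta_j,\ T_j\Big),\\
\beta_k&=(1-\theta_j)\,\beta_\pi,\\
x_k&=\tfrac{k-1}{k+1}\,x_{k-1}+\tfrac2{k+1}\,z_k.
\end{aligned}
\end{equation}
It stores one triple $(z,G,\beta)$ per level, and does not use $R$, $\ve$ or any function value.

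\begin{proposition}[Multilevel method - General schedule]\label{prop:general}
Assume (\textbf{H}), let $n\geqslant1$, and suppose that
\begin{equation}\label{eq:budget}
\sum_{j:\,m_j\leqslant n}\theta_j\Big(\frac{m_{j+1}}{m_j}-1\Big)\leqslant\frac12.
\end{equation}
Then the iterates~\eqref{eq:method} satisfy
\[
f(x_n)-f^*\leqslant\bigg(\sqrt{\frac{4LR^2}{n(n+1)}+\Gamma_n\ve}+\frac{A_n}{n}\sqrt{\frac2L}\,\bigg)^2,
\]
with
\[
\Gamma_n=\sum_{j:\,m_j\leqslant n}\Big(1+\frac{1-\theta_j}{\theta_jT_j}\Big),\qquad A_n=\sum_{k=1}^nk\norm{e_k}.
\]
\end{proposition}

The gradient errors enter through the same sum as in~\cite{schmidt}, but the proximal error is paid once per \emph{level}. For a simple example, take $m_j=2^{j-1}$, $T_j=1$ and $\theta_j=1/(2+2\log n)$. The method then makes one proximal call per gradient, and with exact gradients its error is at most $4LR^2/n^2+2(1+\log n)^2\ve$.

We can use far fewer levels. With $T_j\approx1/\theta_j\approx m_{j+1}/m_j$, level $j$ costs about $n\,m_{j+1}/m_j^2$ calls in total. We can therefore afford to square the block length from one level to the next.

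\begin{proposition}[Multilevel method - Doubly exponential schedule]\label{prop:schedule}
Assume (\textbf{H}), and fix $q\geqslant1$ and $\delta\in(0,1]$. Let $m_j$ be the smallest power of two that is at least $8^{j-1}q^{2^{j-1}-1}$, and set
\[
\theta_j=2^{-j-1}\frac{m_j}{m_{j+1}},\qquad T_j=\Big\lceil\frac{2^j}{\delta\theta_j}\Big\rceil.
\]
Then the first $n$ iterations use at most $257\,qn/\delta$ proximal calls. For every integer $J\geqslant1$ with $n\leqslant q^{2^J-1}$, we have
\[
f(x_n)-f^*\leqslant\frac{4LR^2}{n(n+1)}+(J+\delta)\,\ve.
\]
\end{proposition}

The choice $q=2$, $\delta=1$ does not depend on the horizon. For all $n\geqslant1$, it uses $O(n)$ calls and gives
\begin{equation}\label{eq:anytime}
f(x_n)-f^*\leqslant\frac{4LR^2}{n^2}+\big(\log\log(2n)+2\big)\,\ve.
\end{equation}
The next result shows that the loss of $\ve$ per level cannot be avoided by any method.

\begin{proposition}[Lower bound - All methods]\label{prop:lower}
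For all $N\geqslant1$ we have $\E_N\geqslant\ve$ and $\E_N\geqslant LR^2/(16N^2)$. For all integers $J\geqslant1$ and $N\geqslant8^{2^J}$, we have
\begin{equation}\label{eq:lower}
\E_N\geqslant\Big(J+1-\frac{64\,\ve N^{p_J}}{LR^2}\Big)\,\ve.
\end{equation}
These bounds still hold if the method may also evaluate $h$ exactly, at any number of points that is bounded independently of the dimension.
\end{proposition}

In words, the error stays close to $(J+1)\ve$ or above until $LR^2/N^{p_J}$ is of the order of $\ve$. This is also the time at which Proposition~\ref{prop:schedule} brings it close to $J\ve$. Combining the two gives our main result, in which $C_0=8\cdot257^2$.

\begin{proposition}[Minimax rates - Constant errors]\label{prop:minimax}\
\begin{enumerate}
\item[(a)] For all $N\geqslant1$, $L,R>0$ and $\ve\geqslant0$, the ratio of $\E_N$ to the quantity~\eqref{eq:rate} lies between $1/1026$ and $C_0$.
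\item[(b)] Fix $C\geqslant4C_0$. For $N\geqslant4$, let $\Gamma^*(N)$ be the smallest $\Gamma$ such that $\E_N\leqslant CLR^2/N^2+\Gamma\ve$ for all $L$, $R$ and $\ve$. Then
\[
\log\log N-\log\log(256\,C)\leqslant\Gamma^*(N)\leqslant\log\log N+2.
\]
\item[(c)] Fix an integer $J\geqslant1$ and a ratio $\eta/\ve\in(J,J+1)$. As $LR^2/\eta\to\infty$, the smallest $N$ such that $\E_N\leqslant\eta$ is $\Theta\big((LR^2/\eta)^{1/p_J}\big)$.
\end{enumerate}
\end{proposition}

The exponents in part (c) are as follows:
\[
\begin{array}{c|ccccc}
\eta/\ve&(1,2)&(2,3)&(3,4)&(4,5)&(J,J+1)\\\hline
1/p_J&1&2/3&4/7&8/15&2^{J-1}/(2^J-1)
\end{array}
\]
For instance, no acceleration is possible if we ask for accuracy $1.9\,\ve$, while accuracy $2.1\,\ve$ can be reached at the rate $N^{-3/2}$. In every column, the multilevel method needs only $O(\sqrt{LR^2/\eta})$ gradients, with a constant depending on $\eta/\ve$.

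We now return to the setting of~\cite{schmidt}, in which the errors decrease over time.

\begin{proposition}[Minimax rates - Decreasing errors]\label{prop:decreasing}
Fix $L$, $R$ and a non-increasing sequence $\{\ve_k\}$, and let the $k$-th proximal call have tolerance $\ve_k$. There is a method whose worst-case error after $k$ calls is $O(1/k^2)$ if and only if
\[
\ve_k=O\Big(\frac1{k^2\log\log k}\Big).
\]
\end{proposition}

As usual for worst-case rates, the hard instance may depend on $k$. Our last result concerns linear convergence, for which the bounds of~\cite{schmidt} give a limiting error that is polynomial in the condition number.

\begin{proposition}[Multilevel method - Strong convexity]\label{prop:strong}
Assume (\textbf{H}) and that $g$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Run the method of Proposition~\ref{prop:schedule} with $q=2$ and $\delta=1$, restarting it from its output every $n=\lceil4\sqrt\kappa\rceil$ iterations. After $r\geqslant1$ runs, which use $O(r\sqrt\kappa)$ proximal calls, the output satisfies
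\[
f(\hat x)-f^*\leqslant2^{-r-1}\mu R^2+2\big(\log\log(2n)+2\big)\,\ve.
\]
Conversely, fix $C\geqslant1$ and $c>0$. Suppose that for all $N$, $R$ and $\ve$, some method with $N$ calls guarantees an expected error of at most $CLR^2e^{-cN/\sqrt\kappa}+\Gamma(\kappa)\,\ve$ on all such problems. Then $\Gamma(\kappa)\geqslant(1-o(1))\log\log\kappa$ as $\kappa\to\infty$.
\end{proposition}

\section{Discussion}

The polynomial accumulation of proximal errors is not inherent to acceleration. Removing it relies on the freedom to choose the step size. Indeed, the exact proximal point of $h+\ip c\cdot$ is a valid answer for $h$ whenever $\lambda\norm c^2\leqslant2\ve$. At $\lambda=1/L$ the oracle can therefore hide a slope of $\sqrt{2L\ve}$, which longer steps reveal.

Our results count proximal calls. Many inner solvers need more work for a longer step at the same tolerance, so the results do not by themselves imply a shorter running time. We have not tuned the constants or tested the method numerically. It would be interesting to optimize the schedule in Proposition~\ref{prop:general} for a cost that depends on $\lambda$ and $\ve$.

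The lower bound uses a large dimension, and it does not cover solvers that also return a subgradient or a dual solution. Finally, Proposition~\ref{prop:minimax}(c) does not give the exponent when $\eta/\ve$ is exactly an integer.

\appendix
\section*{Appendix: Proofs of the propositions}
\setcounter{section}{1}

We begin with two lemmas, on the inner loop and on the parent map.

\begin{lemma}\label{lem:refine}
Let $\phi(u)=h(u)+\frac1{2\lambda}\norm{u-y}^2$ and $\bar w=\Refine(y,\lambda,\theta,T)$. Then, for all $u$,
\[
\phi(\bar w)+\frac{1-\theta}{2\lambda}\norm{u-\bar w}^2\leqslant\phi(u)+\Big(1+\frac{1-\theta}{\theta T}\Big)\ve.
\]
\end{lemma}
\begin{proof}
We may assume that $\phi(u)<\infty$. Let $\psi_t(v)=\phi(v)-\frac{1-\theta}{2\lambda}\norm{v-w_t}^2$. Expanding the squares shows that, up to a constant, $\psi_t$ is the proximal objective with center $w_t+(y-w_t)/\theta$ and step size $\lambda/\theta$. The answer $s_t$ used to form $w_{t+1}$ in~\eqref{eq:refine} therefore satisfies $\psi_t(s_t)\leqslant\psi_t(u)+\ve$.

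Since $\phi$ is $(1/\lambda)$-strongly convex, we have for all $v$
\[
\phi\big((1-\theta)w_t+\theta v\big)\leqslant(1-\theta)\phi(w_t)+\theta\psi_t(v).
\]
Taking $v=s_t$ for $t<T$, and $v=u$ for $t=T$, we get
\begin{align*}
\theta\,[\phi(w_t)-\psi_t(u)]&\leqslant\phi(w_t)-\phi(w_{t+1})+\theta\ve\qquad(t<T),\\
\theta\,[\phi(w_T)-\psi_T(u)]&\leqslant\phi(w_T)-\min\phi.
\end{align*}
We sum these inequalities, use $\phi(w_1)-\min\phi\leqslant\ve$, and divide by $\theta T$:
\[
\frac1T\sum_{t=1}^T\Big[\phi(w_t)+\frac{1-\theta}{2\lambda}\norm{u-w_t}^2\Big]\leqslant\phi(u)+\frac{1+(T-1)\theta}{\theta T}\,\ve.
\]
Jensen's inequality gives the result.
\end{proof}

The \emph{path} of $k\geqslant0$ is the sequence $k,\pi(k),\pi(\pi(k)),\dots,0$.

\begin{lemma}\label{lem:tree}
For all $k\geqslant1$, the path of $k-1$ contains $\pi(k)$. If~\eqref{eq:budget} holds, then $\beta_k\geqslant2L$ for all $k\leqslant n$.
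\end{lemma}
\begin{proof}
An integer $i$ with $\pi(k)<i<k$ is not a multiple of $m_{j(k)}$, so $j(i)<j(k)$. Hence $m_{j(i)}$ divides both $i$ and $\pi(k)$, which gives $\pi(i)\geqslant\pi(k)$. The path of $k-1$ thus cannot jump over $\pi(k)$.

Levels do not decrease along a path, because $m_{j(i)}$ divides $\pi(i)$. The elements of level $j$ on a path are therefore consecutive multiples of $m_j$, none divisible by $m_{j+1}$, and there are at most $m_{j+1}/m_j-1$ of them. Now $\beta_k=4L\prod_i(1-\theta_{j(i)})\geqslant4L(1-\sum_i\theta_{j(i)})$, where $i$ ranges over the non-zero elements of the path of $k$. By~\eqref{eq:budget} this is at least $2L$.
\end{proof}

\subsection{Multilevel method with a general schedule}

We prove Proposition~\ref{prop:general}.

\subsubsection{Estimate functions along the tree}

Define
\begin{align*}
\ell_k(u)&=k\,\big[g(y_k)+\ip{g'(y_k)}{u-y_k}+\ip{e_k}{u-x^*}+h(u)\big],\\
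E_k&=(W_k-W_{\pi(k)})\Big(1+\frac{1-\theta_{j(k)}}{\theta_{j(k)}T_{j(k)}}\Big)\ve.
\end{align*}
By convexity, $\ell_k(x^*)\leqslant kf^*$. The intervals $(\pi(k),k]$ belonging to a given level are disjoint, so
\begin{equation}\label{eq:sumE}
\sum_{k=1}^nE_k\leqslant W_n\Gamma_n\ve.
\end{equation}
Let $Q_k(u)=S_k+\frac{\beta_k}2\norm{u-z_k}^2$, where $S_0=0$ and, writing $\pi=\pi(k)$,
\[
S_k=Q_\pi(z_k)+\sum_{i=\pi+1}^k\ell_i(z_k)-E_k.
\]
Up to a constant, the function $Q_\pi+\sum_{i=\pi+1}^k\ell_i$ equals
\[
(W_k-W_\pi)\,h(u)+\ip{G_k-G_\pi}u+\frac{\beta_\pi}2\norm{u-z_\pi}^2.
\]
Again up to a constant, this is $W_k-W_\pi$ times the proximal objective passed to $\Refine$ in~\eqref{eq:method}. Lemma~\ref{lem:refine} thus says that $Q_k\leqslant Q_\pi+\sum_{i=\pi+1}^k\ell_i$ everywhere. Applying this along a path, we get
\begin{equation}\label{eq:chain}
Q_k\leqslant Q_p+\sum_{i=p+1}^k\ell_i\qquad\text{for every $p$ on the path of $k$.}
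\end{equation}
By Lemma~\ref{lem:tree}, we may use~\eqref{eq:chain} for $k-1$ with $p=\pi(k)$. Evaluating it at $z_k$, and using $\beta_{k-1}\geqslant2L$, gives
\begin{equation}\label{eq:step}
S_k+E_k\geqslant Q_{k-1}(z_k)+\ell_k(z_k)\geqslant S_{k-1}+L\norm{z_k-z_{k-1}}^2+\ell_k(z_k).
\end{equation}
This controls $\norm{z_k-z_{k-1}}$ even though $z_k$ was computed from $z_{\pi(k)}$.

\subsubsection{Bounding the function values}

We have $W_kx_k=W_{k-1}x_{k-1}+kz_k$ and $x_k-y_k=\frac2{k+1}(z_k-z_{k-1})$. Using the smoothness of $g$, then the convexity of $g$ and $h$, and reading $W_0f(x_0)$ as $0$, we obtain
\begin{align*}
W_kf(x_k)&\leqslant W_k\big[g(y_k)+\ip{g'(y_k)}{x_k-y_k}+h(x_k)\big]+\frac{Lk}{k+1}\norm{z_k-z_{k-1}}^2\\
&\leqslant W_{k-1}f(x_{k-1})+\ell_k(z_k)+k\norm{e_k}\norm{z_k-x^*}+L\norm{z_k-z_{k-1}}^2.
\end{align*}
Inserting~\eqref{eq:step} and summing yields
\[
W_kf(x_k)\leqslant S_k+\sum_{i=1}^kE_i+\sum_{i=1}^ki\norm{e_i}\norm{z_i-x^*}.
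\]
On the other hand, \eqref{eq:chain} with $p=0$, evaluated at $x^*$, gives $S_k+L\norm{z_k-x^*}^2\leqslant2LR^2+W_kf^*$.

Let $B=2LR^2+W_n\Gamma_n\ve$ and $D=\max_{1\leqslant k\leqslant n}\norm{z_k-x^*}$. With~\eqref{eq:sumE}, we have for all $1\leqslant k\leqslant n$
\[
W_k\big(f(x_k)-f^*\big)+L\norm{z_k-x^*}^2\leqslant B+A_nD.
\]
As in~\cite{schmidt}, we use this inequality twice. First it gives $LD^2\leqslant B+A_nD$, so that $D\leqslant A_n/L+\sqrt{B/L}$. Then it gives $W_n(f(x_n)-f^*)\leqslant(\sqrt B+A_n/\sqrt L)^2$. Dividing by $W_n\geqslant n^2/2$ proves the proposition.

\subsection{Multilevel method with the doubly exponential schedule}

We prove Proposition~\ref{prop:schedule}. Let $\bar m_j=8^{j-1}q^{2^{j-1}-1}$, so that $\bar m_j\leqslant m_j<2\bar m_j$. Since $\bar m_1=1$ and $\bar m_{j+1}\geqslant8\bar m_j$, the $m_j$ are valid block lengths. Condition~\eqref{eq:budget} holds because $\sum_{j\geqslant1}2^{-j-1}=1/2$.

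If $n\leqslant q^{2^J-1}$, then $m_{J+1}>n$. Hence $\Gamma_n\leqslant\sum_{j=1}^J(1+2^{-j}\delta)\leqslant J+\delta$, and Proposition~\ref{prop:general} gives the error bound.

At most $n/m_j$ of the first $n$ iterations have level $j$, and $m_{j+1}/m_j^2\leqslant2\bar m_{j+1}/\bar m_j^2=128\,q\,8^{-j}$. The number of calls is therefore at most
\[
n+\sum_{j\geqslant1}\frac n{m_j}\cdot\frac{2\cdot4^j\,m_{j+1}}{\delta\,m_j}\leqslant n+\frac{256\,qn}\delta\sum_{j\geqslant1}2^{-j}\leqslant\frac{257\,qn}\delta.
\]

\subsection{Lower bound for all methods}

We prove Proposition~\ref{prop:lower}. Because the step size is free, rescaling the space shows that $\E_N$ depends on $L$ and $R$ only through $LR^2$. We may thus take $R^2=2N$ and $x_0=0$.

\subsubsection{The vertices}

We work in $\R^d\times\R^d$ with $g(x)=\frac L2\norm{x^{(2)}}^2$, where $x^{(2)}$ is the second block of $x$. A \emph{frame} consists of orthonormal vectors $a_1,\dots,a_{N+1}$ in the first factor and $b_1,\dots,b_N$ in the second. Given $K\geqslant1$ and non-negative numbers $\gamma,\alpha_1,\dots,\alpha_K$, we define the vertices
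\begin{align*}
v_{j,s}&=a_1+\dots+a_{s-1}+\gamma a_s+\alpha_jb_s\qquad(1\leqslant j\leqslant K,\ 1\leqslant s\leqslant N),\\
v_{0,N+1}&=a_1+\dots+a_N+\sqrt N\,a_{N+1}.
\end{align*}
We call $j$ the level of a vertex and $s$ its time. The vertex $v_{0,N+1}$ has norm $R$ and will be the solution. Let $\Delta$ be the simplex of probability vectors $\nu=(\nu_{j,s})$ on these indices, and set
\[
X(\nu)=\sum_{j,s}\nu_{j,s}v_{j,s},\qquad c(\nu)=\ve\sum_{j,s}j\,\nu_{j,s}.
\]
For $1\leqslant t\leqslant N$, the \emph{truncation} $\tau_t\nu$ moves the mass of every index $(j,s)$ with $s\geqslant t$ to the index $(\min\{j+1,K\},t)$. Thus $\tau_t\nu$ only involves times up to $t$, and
\begin{equation}\label{eq:cost}
c(\tau_t\nu)\leqslant c(\nu)+\ve.
\end{equation}
Let $\Pi_t$ be the orthogonal projection onto the span of the frame vectors of index at least $t$. Vertices of time less than $t$ satisfy $\Pi_tv=0$, and all others satisfy $v-\Pi_tv=a_1+\dots+a_{t-1}$. Hence truncation changes only the component $\Pi_tX(\nu)$ of $X(\nu)$.

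\subsubsection{From truncation to a lower bound}

\begin{lemma}\label{lem:hide}
Suppose that
\begin{equation}\label{eq:trunc}
\norm{\Pi_tX(\tau_t\nu)}\leqslant\norm{\Pi_tX(\nu)}\qquad\text{for all $\nu\in\Delta$ and $1\leqslant t\leqslant N$.}
\end{equation}
Then
\[
\E_N\geqslant\Phi:=\min\big\{c(\nu)+g(X(\nu)):\ \nu\in\Delta,\ \nu_{0,N+1}=0\big\}.
\]
The same holds for methods that also make a number of evaluations of $h$ that is bounded independently of the dimension.
\end{lemma}
\begin{proof}
\emph{The function $h$.} Fix $\rho>0$. We thicken the vertices slightly, in order to handle queries of arbitrary norm. Let
\[
r(\nu)=\rho\sum_{j,s}(j+N+2-s)\,\nu_{j,s},\qquad\text{so that}\qquad\rho\leqslant r(\nu)\leqslant\bar r:=(K+N+1)\rho,
\]
and define, with $\min\emptyset=+\infty$,
\[
h(x)=\min\big\{c(\nu):\ \nu\in\Delta,\ \norm{x-X(\nu)}\leqslant r(\nu)\big\}.
\]
The constraints define a non-empty compact convex set of pairs $(x,\nu)$, so $h$ is proper, convex and lower semi-continuous. We have $f\geqslant0$ and $f(v_{0,N+1})=0$, so $f^*=0$.

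\emph{The oracle.} Let $D(y,\nu)=\max\{\norm{y-X(\nu)}-r(\nu),0\}$. The minimum in~\eqref{eq:oracle} equals
\begin{equation}\label{eq:proxnu}
\min_{\nu\in\Delta}\ c(\nu)+\frac1{2\lambda}D(y,\nu)^2.
\end{equation}
At the $t$-th proximal call, let $\nu$ be the least-norm solution of this convex problem and let $\nu'=\tau_t\nu$. The \emph{truncated answer} is the projection of $y$ onto the ball with center $X(\nu')$ and radius $r(\nu')$. The oracle returns the truncated answer if it satisfies~\eqref{eq:oracle}, and the exact proximal point otherwise.

Let $B=\max_{j,s}\norm{v_{j,s}}$ and $\zeta=\rho^2/(4B(\rho+B))$. We claim that the truncated answer satisfies~\eqref{eq:oracle} whenever
\begin{equation}\label{eq:orth}
\norm{\Pi_ty}\leqslant\zeta\norm y.
\end{equation}
By~\eqref{eq:cost}, it suffices to show that $D(y,\nu')\leqslant D(y,\nu)$. Write $X=X(\nu)$ and $X'=X(\nu')$, and let $m$ be the mass whose index is changed by $\tau_t$. Then $r(\nu')\geqslant r(\nu)+\rho m$ and $\norm{X-X'}\leqslant2Bm$. Also $X-X'$ lies in the range of $\Pi_t$, and $\norm{X'}\leqslant\norm X$ by~\eqref{eq:trunc}. Therefore
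\[
\norm{y-X'}^2-\norm{y-X}^2\leqslant2\ip y{X-X'}\leqslant4Bm\zeta\norm y.
\]
If $\norm{y-X'}\leqslant\rho$, then $D(y,\nu')=0$. Otherwise $\norm y\leqslant(1+B/\rho)\norm{y-X'}$, and
\[
\norm{y-X'}-\norm{y-X}\leqslant\frac{4Bm\zeta\norm y}{\norm{y-X'}}\leqslant\rho m\leqslant r(\nu')-r(\nu).
\]
This proves the claim.

\emph{A random frame.} Draw the two parts of the frame independently from the rotation-invariant distributions, and fix the random seed of the method. We use the word \emph{query} for the center of a proximal call, a point where $h$ is evaluated, or the final output. Let $N'$ bound the number of queries.

Consider the run in which every proximal call receives the truncated answer. After each query $y$, we disclose the inner products of $y$ with all frame vectors. At the $t$-th proximal call, we then also disclose $a_t$ and $b_t$. This information determines the run. Indeed, $h(y)$ and the problem~\eqref{eq:proxnu} depend on the frame only through those inner products, and $X(\tau_t\nu)$ is a combination of disclosed vectors.

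Let $S=S^{(1)}\times S^{(2)}$, where $S^{(i)}$ is spanned by the $i$-th blocks of the queries and disclosed vectors so far. Each factor has dimension at most $N'+N$. Given the information so far, the law of the frame is invariant under the blockwise orthogonal maps that fix $S$ pointwise. This follows by induction: it holds initially, and each new observation is unchanged by the maps that fix the enlarged $S$.

Let $V$ be the span of the undisclosed frame vectors, let $\Pi_S$ and $\Pi_V$ be the projections onto $S$ and $V$, and set
\[
\omega=\max\big\{\norm{\Pi_Sv}^2:\ v\in V,\ \norm v=1\big\}.
\]
Initially $\omega=0$. Disclosing a frame vector $a$ does not increase $\omega$, since any unit vector $v\in V$ orthogonal to $a$ satisfies
\[
\mathrm{dist}(v,S+\R a)^2=\min_{\sigma\in\R}\mathrm{dist}(v-\sigma a,S)^2\geqslant\min_{\sigma\in\R}(1-\omega)\norm{v-\sigma a}^2=1-\omega.
\]
A query adds to each factor of $S$ at most one unit vector $e$, which is orthogonal to $S$ and determined by the past. It increases $\omega$ by at most the sum of $\norm{\Pi_Ve}^2$ over these vectors. By invariance, the squared inner product of $e$ with a frame vector in the same factor has conditional expectation at most $1/(d-N'-N)$. By Markov's inequality, we therefore have $\omega\leqslant\zeta^2$ throughout the run, except with probability at most
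\[
\frac{N'(2N+1)}{\zeta^2\,(d-N'-N)}.
\]
For fixed $\rho$, this tends to $0$ as $d\to\infty$.

\emph{Conclusion.} Suppose that $\omega\leqslant\zeta^2$ throughout. A query $y$ lies in $S$ as soon as it is made, so $\norm{\Pi_Vy}\leqslant\zeta\norm y$ at that moment. Hence~\eqref{eq:orth} holds at every proximal call, and the run above is the actual run of the method. Since $a_{N+1}$ is never disclosed, we also have $|\ip{\hat x}{a_{N+1}}|\leqslant\zeta\norm{\hat x}$.

If $h(\hat x)<\infty$, let $\nu$ attain the minimum defining $h(\hat x)$. Then $\norm{\hat x-X(\nu)}\leqslant\bar r$, which gives
\[
\sqrt N\,\nu_{0,N+1}=\ip{X(\nu)}{a_{N+1}}\leqslant\bar r+\zeta(B+\bar r),\qquad f(\hat x)\geqslant c(\nu)+g(X(\nu))-LB\bar r.
\]
The function $c(\nu)+g(X(\nu))$ is continuous on $\Delta$ and depends on neither $d$ nor the frame. Thus $f(\hat x)\geqslant\Phi-o(1)$ as $\rho\to0$, uniformly in $d$. On the exceptional event we use $f(\hat x)\geqslant0$. We take $\rho$ small, then $d$ large, and average over the seed. This shows that for any $\Phi'<\Phi$, some frame gives an expected error of at least $\Phi'$.
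\end{proof}

\subsubsection{The two basic bounds}

Take $K=1$ and $\gamma=\alpha_1=0$. The left-hand side of~\eqref{eq:trunc} is zero and $\Phi=\ve$, so $\E_N\geqslant\ve$.

For the second bound we may assume $\ve=0$, since $\E_N$ is non-decreasing in $\ve$. Take $K=1$ and $\gamma=\alpha_1=1/2$, and let $\xi_s$ be the mass of $\nu$ at times at least $s$. The coordinates of $X(\nu)$ along $a_t$ and $b_t$ are $(\xi_t+\xi_{t+1})/2$ and $(\xi_t-\xi_{t+1})/2$. Hence $\norm{\Pi_tX(\nu)}^2\geqslant\xi_t^2/2=\norm{\Pi_tX(\tau_t\nu)}^2$. Lemma~\ref{lem:hide} applies with $\Phi=L/(8N)=LR^2/(16N^2)$.

\subsubsection{The multilevel instance}

Let $J\geqslant1$ and $q=N^{2^{-J}}\geqslant8$. Take $K=J+1$, $\gamma=0$, $\alpha_{J+1}=0$ and
\[
\alpha_j=2^{-(J-j)-3}N^{2^{-j}}\qquad(0\leqslant j\leqslant J),
\]
where $\alpha_0\leqslant N$ is used only in the analysis. We have $\alpha_J=q/8\geqslant1$, and
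\begin{equation}\label{eq:alpha}
\sum_{j=0}^{J-1}\frac{2\alpha_{j+1}^2}{\alpha_j}=\sum_{j=0}^{J-1}2^{-(J-j)}\leqslant1,\qquad\frac{\alpha_{J-i}}{\alpha_J}=2^{-i}q^{2^i-1}\geqslant4^i\geqslant i+1\quad(0\leqslant i\leqslant J).
\end{equation}

We first check~\eqref{eq:trunc}. Fix $\nu$ and $t$, and let $M_j=\sum_{s\geqslant t}\nu_{j,s}$ and $Y_j=\Pi_t\sum_s\nu_{j,s}v_{j,s}$. We claim that
\begin{equation}\label{eq:tail}
\norm{Y_j}^2\geqslant\tfrac12\alpha_jM_j^2\qquad(0\leqslant j\leqslant J).
\end{equation}
For $j=0$, the coordinate along $a_{N+1}$ already gives $\norm{Y_0}^2\geqslant NM_0^2$. For $j\geqslant1$, put $\xi_s=\sum_{i\geqslant s}\nu_{j,i}$, so that $\xi_{N+1}=0$ and $Y_j=\sum_{s=t}^N(\xi_{s+1}a_s+\alpha_j\nu_{j,s}b_s)$. Since $\alpha_j\geqslant1$,
\begin{align*}
M_j^2=\sum_{s=t}^N(\xi_s^2-\xi_{s+1}^2)&=\sum_{s=t}^N\big(2\xi_{s+1}\nu_{j,s}+\nu_{j,s}^2\big)\\
&\leqslant\sum_{s=t}^N\Big(\frac{\xi_{s+1}^2}{\alpha_j}+(\alpha_j+1)\nu_{j,s}^2\Big)\leqslant\frac2{\alpha_j}\norm{Y_j}^2,
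\end{align*}
which is~\eqref{eq:tail}. This is the source of the repeated square roots: a mixture of spikes of length $\alpha$ can be traded for a single spike of length about $\sqrt\alpha$.

The $Y_j$ have non-negative coordinates in the frame, so $\norm{\Pi_tX(\nu)}^2\geqslant\sum_j\norm{Y_j}^2$. By the Cauchy--Schwarz inequality, \eqref{eq:alpha} and~\eqref{eq:tail},
\[
\norm{\Pi_tX(\tau_t\nu)}^2=\Big(\sum_{j=0}^{J-1}\alpha_{j+1}M_j\Big)^2\leqslant\Big(\sum_{j=0}^{J-1}\frac{2\alpha_{j+1}^2}{\alpha_j}\Big)\Big(\sum_{j=0}^{J-1}\frac{\alpha_jM_j^2}2\Big)\leqslant\norm{\Pi_tX(\nu)}^2.
\]
Thus Lemma~\ref{lem:hide} applies.

It remains to bound $\Phi$. Suppose that $\nu_{0,N+1}=0$ and let $\sigma=\sum_{j,s}(J+1-j)\nu_{j,s}$. Then $c(\nu)=(J+1-\sigma)\ve$. By~\eqref{eq:alpha} we have $\alpha_j\geqslant(J+1-j)\alpha_J$ for $1\leqslant j\leqslant J+1$, so
\[
g(X(\nu))=\frac L2\sum_{s=1}^N\Big(\sum_{j=1}^{J+1}\alpha_j\nu_{j,s}\Big)^2\geqslant\frac{L\alpha_J^2}{2N}\,\sigma^2=\frac{LR^2}{256\,N^{p_J}}\,\sigma^2.
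\]
Minimizing the sum of these two expressions over $\sigma\in\R$ gives~\eqref{eq:lower}.

\subsection{Minimax rates with constant and decreasing errors}

We prove Propositions~\ref{prop:minimax} and~\ref{prop:decreasing}. Write $\Lambda_J=LR^2/N^{p_J}=N^{2^{1-J}}LR^2/N^2$. We first show that, for all $N,J\geqslant1$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:upper}
\E_N\leqslant(J+\delta)\,\ve+C_0\delta^{-2}\Lambda_J.
\end{equation}
If $N\geqslant257/\delta$, apply Proposition~\ref{prop:schedule} with $n=\lfloor(\delta N/257)^{p_J/2}\rfloor$ and $q=n^{1/(2^J-1)}$. Since $qn=n^{2/p_J}$, at most $N$ calls are used. Since $n(n+1)\geqslant\frac12(\delta N/257)^{p_J}$, we get~\eqref{eq:upper}. If $N<257/\delta$, the single call $P(x_0-g'(x_0)/L,1/L)$ has error at most $LR^2/2+\ve$, which is enough.

\paragraph{Part (a).} The upper bound is~\eqref{eq:upper} with $\delta=1$. For the lower bound, let $J\geqslant1$ be the smallest integer such that $\Lambda_J<128\ve$ or $N<8^{2^J}$. Then $\E_N\geqslant J\ve/2$. For $J=1$ this follows from $\E_N\geqslant\ve$, and for $J>1$ from~\eqref{eq:lower} applied to $J-1$. Moreover $\Lambda_J\leqslant\max\{128\ve,\,64LR^2/N^2\}\leqslant1024\,\E_N$ by the two basic bounds. Hence $J\ve+\Lambda_J\leqslant1026\,\E_N$.

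\paragraph{Part (b).} For $J=\lceil\log\log N\rceil$ we have $\Lambda_J\leqslant4LR^2/N^2$, so~\eqref{eq:upper} with $\delta=1$ gives the upper bound. The lower bound is trivial if $N<256C$. Otherwise let $J=1+\lfloor\log\log N-\log\log(256C)\rfloor$. Then $N^{2^{1-J}}\geqslant256C$, and in particular $N\geqslant8^{2^J}$. With $\ve=\Lambda_J/128$, the bound~\eqref{eq:lower} gives $\E_N\geqslant(J+\frac12)\ve$, while $CLR^2/N^2\leqslant\ve/2$. Thus $\Gamma^*(N)\geqslant J$.

\paragraph{Part (c).} Write $\eta=(J+2\delta)\ve$ with $0<\delta<1/2$. By~\eqref{eq:upper}, $\E_N\leqslant\eta$ as soon as $N^{p_J}\geqslant C_0\delta^{-3}LR^2/\ve$. By~\eqref{eq:lower}, $\E_N>\eta$ whenever $N\geqslant8^{2^J}$ and $N^{p_J}<(1-2\delta)LR^2/(64\ve)$. Since $\E_N$ is non-increasing in $N$, the claim follows.

\paragraph{Decreasing errors.} Suppose that $\ve_k=O(1/(k^2\log\log k))$. For $i=2,3,\dots$, use the calls numbered $2^i$ to $2^{i+1}-1$ to run the method of part (b) from $x_0$. These calls have tolerance at most $\ve_{2^i}$, so the run has error $O(4^{-i})$. After $k\geqslant7$ calls, the last completed run has $2^i>k/4$, and its output has error $O(1/k^2)$.

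Conversely, an oracle with constant tolerance $\ve_N$ is admissible for the first $N$ calls. A worst-case rate of $O(1/N^2)$ thus implies $\E_N(L,R,\ve_N)=O(1/N^2)$. By part (a), for each $N$ there is a $J$ with $J\ve_N+\Lambda_J=O(1/N^2)$. The bound on $\Lambda_J$ forces $J\geqslant\log\log N-O(1)$, and then $\ve_N=O(1/(N^2\log\log N))$.

\subsection{The strongly convex case}

We prove Proposition~\ref{prop:strong}. Let $E=(\log\log(2n)+2)\ve$. By~\eqref{eq:anytime}, a run started at $x$ ends at a point $x^+$ with
\[
f(x^+)-f^*\leqslant\frac\mu4\norm{x-x^*}^2+E\leqslant\frac12\big(f(x)-f^*\big)+E.
\]
Using the first inequality for the first run and the second for the others gives the upper bound.

For the converse, take any problem satisfying (\textbf{H}) with constants $L-\mu$ and $R$, and with $\ve=\mu R^2$. Add $\frac\mu2\norm{x-x_0}^2$ to $g$. The new problem has condition number $\kappa$, its minimizer is within distance $R$ of $x_0$, and its optimal value is at most $f^*+\ve/2$. With $N=\lceil c^{-1}\sqrt\kappa\,\ln(2C\kappa)\rceil$ calls, the assumed method therefore solves the original problem with expected error at most $(\Gamma(\kappa)+1)\ve$.

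Let $J$ be the largest integer with $N^{2^{1-J}}\geqslant64\max\{1,N^2/(\kappa-1)\}$. The right-hand side is $O(\log^2\kappa)$, so $J=(1-o(1))\log\log\kappa$. Since $(L-\mu)R^2=(\kappa-1)\ve$, the bound~\eqref{eq:lower} gives $\E_N(L-\mu,R,\ve)\geqslant J\ve$ for large $\kappa$. Hence $\Gamma(\kappa)\geqslant J-1$.

\end{document}
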